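# Outage Exponents of Stochastic Resource Allocation Over Fading Multiple Access and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheduler with a hard energy budget serves several users over $T$ fading blocks, knowing neither the fading statistics nor the future gains. We ask how fast its probability of missing a rate target can decay with $T$. The fading is either i.i.d. with a density and a stretched-exponential tail, or stationary Rayleigh with a Doppler spectral density.**

**For minimum-rate guarantees on the broadcast channel, we determine the best exponent among causal schedulers that converge to the weighted max-min optimum whatever the ergodic fading law. A form of the stochastic dual iteration of Wang and Gao attains it. The result holds at every guarantee level above a floor, which is zero for Rayleigh fading. In the Rayleigh case the converse requires a spectrum bounded away from zero.**

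**Under Rayleigh fading, on both the multiple access and broadcast channels, the iteration matches even a clairvoyant scheduler in two cases. The first is a weighted sum-rate target, at every rate and for every spectral density. The second is a convex target close to a boundary point of the capacity region with positive user weights, for spectra bounded above and away from zero. The match is not general. If many i.i.d. Rayleigh broadcast users are each guaranteed a fraction $\rho$ of the symmetric capacity, the best causal exponent is asymptotically $1-\rho$ times the clairvoyant one.**

***Index Terms*—Fading channels, resource allocation, outage exponent, large deviations, stochastic optimization.**

## I. Introduction

The ergodic capacity regions of fading multiple access and broadcast channels are traced by greedy allocations whose Lagrange multipliers depend on the fading law [1]–[3]. Wang and Gao [4] proposed learning these multipliers on-line. Their aim was to maximize a utility and honor minimum rates when the fading is unknown, continuous and not necessarily Markov. Their guarantee is a law of large numbers. It leaves open how often a promised rate is missed in a finite session with a finite battery, and whether another scheduler would miss it much less often.

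Later work has largely concerned expected loss. Under i.i.d. inputs, the total loss is of order $\log T$ for smooth utilities [5], $O(\sqrt T)$ for general dual descent [6], and $O(\log T)$ for a dual gradient method on nondegenerate linear programs [7]. Outage under a hard energy budget has been minimized for a single user, with noncausal channel knowledge in [8] and by dynamic programming for a known law in [9]. The closest results in spirit are [10], [11], which prove that certain statistics-free rules have the best queue-overflow exponent. They assume finitely many channel states and no energy budget.

This paper gives a formula $E(u)$ for the exponent of the event that the utility of a frame falls below $u$. Under the fading models of Section II, we prove the following.

1. A form of the iteration in [4] meets the budget on every sample path and has exponent at least $E(u)$ (Theorem 1).
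2. Above a floor $u_{\min}$, no *universal* scheduler does better for weighted sum-rate on either channel, or for minimum-rate guarantees on the broadcast channel (Theorems 2 and 4). Universal means causal and asymptotically optimal whatever the ergodic law. For Rayleigh fading, the spectrum must be bounded away from zero.
3. For Rayleigh fading with any spectral density, not even a clairvoyant scheduler does better for weighted sum-rate. For spectra bounded above and away from zero, the same holds for convex targets near a boundary point with positive weights (Theorem 3).
4. For guarantees to many i.i.d. Rayleigh broadcast users at load $\rho$, causality reduces the best exponent by the factor $1-\rho$, asymptotically in the number of users (Theorem 5).

Several tools are borrowed. The sample-path analysis follows [6], [12], [13], and the converse uses consistency and a change of measure in the manner of [14]. Correlated Rayleigh fading is handled with Berndtsson's complex form of Prékopa's theorem [15]. The real form was applied to error probabilities in decibel coordinates in [16].

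Section II sets up the models. Sections III and IV treat the two channels, Section V analyzes the many-user example, and Section VI concludes. The lemmas are proved in the Appendix.

## II. System Models

The multiple access channel is $Y=\sum_{j=1}^J\sqrt{h_j}X_j+Z$. The broadcast channel is $Y_j=\sqrt{h_j}X+Z_j$. All noises are Gaussian with unit variance.

A frame has $T$ blocks with gain vectors $h[1],\dots,h[T]$. In block $n$, a scheduler selects powers $p[n]$ and a rate vector $r[n]$ in the capacity region of that block. Let $\bar r=T^{-1}\sum_n r[n]$.

We absorb the power budgets into the gains. A scheduler is *feasible* if each transmitter spends energy at most $T$ on every sample path. It is *causal* if its decision in block $n$ depends only on $h[1],\dots,h[n]$ and private randomness. A *clairvoyant* scheduler need only be feasible.

We assume one of the following.

**(A1)** The $h[n]$ are i.i.d. with a density, and $\mathbb E\exp(\|h\|^\eta)<\infty$ for some $\eta>0$.

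**(A2)** $h_j[n]=|g_j[n]|^2$, where $g[n]\in\mathbb C^J$ is a stationary, zero-mean, circularly symmetric Gaussian process with an integrable matrix spectral density $S(\omega)$.

Model (A2) allows correlated users and bandlimited or unbounded spectra, such as that of Jakes.

Utilities are specified in dual form:
$$U(r)=\min_{\mu\in M}\{\mu\cdot r+V(\mu)\},\qquad V(\mu)=\max_{x\in\mathcal X}\{W(x)-\mu\cdot x\}.\tag{1}$$
Here $M\subset[0,1]^J$ and $\mathcal X$ are compact and convex, and $W$ is continuous and concave. Let $x^*(\mu)$ attain the maximum. For $b\ge\mathbf 1$, put $M_b=\{\mu\ge0:b\cdot\mu=1\}$. The main cases are as follows.

- *Weighted sum-rate:* $M=\{w\}$ with $w>0$, and $V=0$.
- *Rate guarantees:* $M=M_b$ and $V=0$, so that $U(r)=\min_j r_j/b_j$. The guarantee $\bar r\ge ub$ is met exactly when $U(\bar r)\ge u$.
- *Convex targets:* $M=M_{\mathbf 1}$ and $W=0$. Then $U(r)\ge0$ exactly when $r$ dominates a point of $\mathcal X$. The set $\mathcal X$ can encode both minimum rates and a required level of a concave utility.

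An *outage* is the event $U(\bar r)<u$. A scheduler has exponent at least $e$ if the lower limit of $-T^{-1}\log\Pr\{U(\bar r)<u\}$ is at least $e$. It has exponent at most $e$ if the upper limit is at most $e$.

*Notation:* Vector inequalities are componentwise and logarithms are natural. We write $H(\cdot\|\cdot)$ for relative entropy, $\preceq$ for the semidefinite order, and $\|\cdot\|_{\rm tr}$ for the trace norm. The positive constants $c,C$ may change from line to line.

## III. Fading Multiple Access Channel

### A. Ergodic Capacity Region

For multipliers $\Lambda=(\mu,\lambda)$ with $\mu\in M$ and $\lambda>0$, let $\phi(\Lambda;h)$ be the maximum of $\mu\cdot r-\lambda\cdot p$ over the rate–power pairs of one block. Order the users so that $\mu_1\ge\dots\ge\mu_J$, and put $\mu_{J+1}=0$. By [1],
$$\phi(\Lambda;h)=\max_{p\ge0}\Big\{\sum_{k}(\mu_k-\mu_{k+1})\log\Big(1+\sum_{j\le k}h_jp_j\Big)-\lambda\cdot p\Big\},\tag{2}$$
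and also
$$\phi(\Lambda;h)=\int_0^\infty\max\Big\{0,\ \max_j\Big(\frac{\mu_j}{1+z}-\frac{\lambda_j}{h_j}\Big)\Big\}\,dz.\tag{3}$$

We call a maximizer $(r^*,p^*)$ a *greedy allocation*. Differentiating (2) along the ray through $p^*$ gives $\lambda\cdot p^*\le1$. When the ratios $\lambda_j/h_j$ are distinct, (3) is differentiable in $\Lambda$. The greedy allocation is then unique, and $\nabla\phi=(r^*,-p^*)$.

Define
$$D(\Lambda;h)=\phi(\Lambda;h)+\lambda\cdot\mathbf 1+V(\mu),\qquad u^*=\inf_\Lambda\mathbb E D(\Lambda;h).$$
By Lagrange duality, $u^*$ is the maximum of $U$ over the ergodic capacity region. A feasible causal scheduler is **universal** if $U(\bar r)\to u^*$ in probability for every stationary ergodic fading process whose marginal has a density and a finite mean.

For a multiplier path $\Lambda[\cdot]$, write $\bar D=T^{-1}\sum_nD(\Lambda[n];h[n])$. For every feasible scheduler and every constant path,
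$$U(\bar r)\le\bar D.\tag{4}$$
Also $D\ge U(0)$. Since $\phi$ is nonincreasing in $\lambda$,
$$D(\mu,\max(\lambda,\epsilon\mathbf 1);h)\le D(\mu,\lambda;h)+J\epsilon.\tag{5}$$

### B. The Outage Exponent

For $\theta\ge0$, put
$$L_m(\theta,\Lambda)=-\frac1m\log\mathbb E\exp\Big(-\theta\sum_{n=1}^mD(\Lambda;h[n])\Big),\qquad e_m(\theta)=\inf_\Lambda L_m(\theta,\Lambda).$$
Both functions are concave in $\theta$.

Let $P$ be the law of the fading. Let $P_m$ be the law obtained by cutting the process into windows of $m$ blocks and making the windows independent. Under (A2), let $\Sigma$ and $\Sigma^{(m)}$ be the covariances of $(g[1],\dots,g[T])$ under these two laws. The next lemma replaces a mixing assumption.

*Lemma 1:* Under (A2), the following hold.

a) For fixed $\theta$ and $\mu$, $L_m$ is convex in $(\log\lambda_1,\dots,\log\lambda_J)$.

b) For a deterministic multiplier path, $\Pr\{\bar D\le u\}$ is nonincreasing in the covariance of $(g[1],\dots,g[T])$, in the order $\preceq$.

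c) There are positive numbers $\kappa_m\to0$ with $\|\Sigma-\Sigma^{(m)}\|_{\rm tr}\le\kappa_mT$ for all $T$. For every deterministic path with $\lambda[n]\ge\epsilon\mathbf 1$,
$$P\{\bar D\le u\}\le2P_m\big\{\bar D\le u+\sqrt{2\kappa_m/\epsilon}\big\},\tag{6}$$
and the same holds with $P$ and $P_m$ exchanged.

Under (A1) we have $P_m=P$, so (6) holds with $\kappa_m=1/m$. In either case, integrating (6) over $u$ gives
$$\big|\log\mathbb E_Pe^{-\theta T\bar D}-\log\mathbb E_{P_m}e^{-\theta T\bar D}\big|\le\theta T\sqrt{2\kappa_m/\epsilon}+\log2.\tag{7}$$

Set $\delta_m=(J+2)\kappa_m^{1/3}$, and define
$$E_0(\theta)=\lim_{m\to\infty}e_m(\theta),\qquad E(u)=\sup_{\theta\ge0}\{E_0(\theta)-\theta u\},\qquad u_{\min}=\lim_{\theta\to\infty}\frac{E_0(\theta)}\theta.\tag{8}$$

*Lemma 2:* These limits exist, and $|E_0(\theta)-e_m(\theta)|\le\theta\delta_m$. The function $E$ is positive for $u<u^*$, and finite and continuous for $u>u_{\min}$. Under (A2), $u_{\min}=U(0)$.

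Under (A1), $E_0=e_1$, so (8) is a single-letter formula. In general, $E^{(m)}(u):=\sup_{\theta\ge0}\{e_m(\theta)-\theta u\}$ satisfies
$$E^{(m)}(u)\le E(u-\delta_m).\tag{9}$$

### C. Stochastic Resource Allocation Without Channel CDF

We change the iteration of [4] in two ways. The weights are projected onto $M$, and the power update acts on the water levels $\nu_j=1/\lambda_j$. The second change enforces the hard budget.

**Algorithm 1**

1. Set $\beta=T^{-1/2}$ and $\nu[1]=\mathbf 1$. Choose any $\mu[1]\in M$.
2. In block $n$, use a greedy allocation $(r[n],p[n])$ for the gains $h[n]$, the weights $\mu[n]$ and the prices $\lambda_j[n]=1/\nu_j[n]$. Then update
$$\nu[n+1]=\nu[n]+\beta(\mathbf 1-p[n]),\qquad\mu[n+1]=\Pi_M\big(\mu[n]+\beta(x^*(\mu[n])-r[n])\big).$$

The multipliers are random, but they move slowly enough to be approximated by a small family of deterministic paths.

*Lemma 3:* Algorithm 1 is feasible. Fix $\epsilon\in(0,1)$ and $q>0$, and let $m=\lceil T^{1/4}\rceil$. For large $T$ there is a deterministic family $\mathcal P_T$ of $e^{o(T)}$ paths in $M\times[\epsilon,2]^J$, each constant on windows of length $m$, such that
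$$U(\bar r)\ge\min_{\mathcal P_T}\bar D-3J\epsilon\quad\text{whenever}\quad\max_n\|h[n]\|\le T^q.\tag{10}$$

***Theorem 1:*** *Algorithm 1 is universal. Under (A1) or (A2), for every utility (1) and every $\theta>0$, it satisfies*
$$\lim_{T\to\infty}-\frac1T\log\mathbb Ee^{-\theta TU(\bar r)}=E_0(\theta),\tag{11}$$
*and no clairvoyant scheduler has a larger upper limit. Its outage exponent is at least $E(u)$ for every $u$.*

*Proof:* On $M\times[\epsilon,2]^J$, the function $D$ is Lipschitz in $\Lambda$ with constant $O(1+\log(1+\|h\|))$. For ergodic fading with finite mean, its window averages therefore converge to $\mathbb ED$ in $L^1$, uniformly on this set. Inequality (10) with $q=2$, together with (4), proves universality.

By (4), every feasible scheduler has $\mathbb Ee^{-\theta TU(\bar r)}\ge e^{-Te_T(\theta)}$.

For the reverse bound, choose $q$ so that the condition in (10) fails with probability $O(Te^{-T^2})$. That event is negligible because $U(\bar r)\ge U(0)$. Each path in $\mathcal P_T$ satisfies
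$$\mathbb E_{P_m}e^{-\theta T\bar D}\le e^{-Te_m(\theta)+O(m)},$$
by independence of the windows. Apply (7) and sum over the paths to obtain
$$\mathbb Ee^{-\theta TU(\bar r)}\le e^{-T(E_0(\theta)-3J\epsilon\theta-o(1))}.$$
Letting $\epsilon\to0$ proves (11). Markov's inequality gives the outage bound. ∎

For weighted sum-rate, $E_0(\theta)/\theta$ is an effective capacity in the sense of [17].

### D. Optimality Among Universal Schedulers

A universal scheduler cannot tell an unusual first part of a frame from typical fading under another law. The following condition determines what it must do during that part.

**(R)** $V=0$. For every law of $h$ with a density and a finite mean, $\mathbb ED$ has a minimizer whose greedy allocation satisfies $\mathbb Ep^*=\mathbf 1$ and $\mu\cdot\mathbb Er^*=u^*$ for all $\mu\in M$.

*Lemma 4:* Assume (R). Assume also (A1), or (A2) with $S(\omega)\succeq aI$ for some $a>0$. Then every universal scheduler has exponent at most $E(u)$ for all $u>u_{\min}$.

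Weighted sum-rate satisfies (R). Since $w>0$, $\mathbb ED\to\infty$ whenever some $\lambda_j$ tends to $0$ or $\infty$, so a minimizer exists. The density makes $\mathbb ED$ differentiable. Stationarity gives $\mathbb Ep^*=\mathbf 1$, and hence $w\cdot\mathbb Er^*=u^*$. Combining Lemma 4 with Theorem 1 yields the following.

***Theorem 2:*** *Assume (A1), or (A2) with $S(\omega)\succeq aI$ for some $a>0$. For weighted sum-rate and every $u>u_{\min}$, the best outage exponent of a universal scheduler is $E(u)$, and Algorithm 1 attains it.*

### E. Stochastic Scheme Versus Clairvoyant Scheme

Exchanging the optimizations over $\theta$ and $\Lambda$ in (8) gives a converse that does not need causality.

*Lemma 5:* Let $u_0<u$ and $\theta_c>0$. Suppose that for all large $m$:

- $e_m(\theta_c)<\theta_cu_0$;
- in some coordinates, there is a convex set $N$ of multipliers on which $L_m(\theta,\cdot)$ is continuous and convex with infimum $e_m(\theta)$, for every $\theta\in[0,\theta_c]$.

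Then every clairvoyant scheduler has exponent at most $E(u)$.

Lemma 1a supplies this convexity when the weights are fixed. When they vary, we prove it for small $\theta$.

*Lemma 6:* Assume (A2) with $aI\preceq S(\omega)\preceq a'I$, where $a>0$. Let $M=M_b$, and suppose that $\mathbb ED$ has a minimizer with $\mu\ge\epsilon_0\mathbf 1>0$. There exist $\theta_c,\delta>0$, independent of $V$ and $m$, such that $e_m(\theta_c)\le\theta_c(u^*-\delta)$ and the second hypothesis of Lemma 5 holds.

***Theorem 3:*** *Assume (A2). In each of the following cases, Algorithm 1 has exponent exactly $E(u)$, and no clairvoyant scheduler has a larger one.*

*a) The utility is a weighted sum-rate and $u>0$. The spectral density is arbitrary.*

*b) The hypotheses of Lemma 6 hold and $u>u^*-\delta$.*

*Proof:* In case a), $u_{\min}=0$. By Lemma 2, the first hypothesis of Lemma 5 holds with $u_0=u/2$ and a large $\theta_c$. Lemma 1a gives the second. In case b), use Lemma 6 and any $u_0\in(u^*-\delta,u)$. Theorem 1 supplies the matching lower bounds. ∎

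Thus, for weighted sum-rate, predicting a bandlimited Rayleigh channel cannot improve the exponent. Because $\delta$ does not depend on $V$, case b) covers all convex targets with margin $u^*<\delta$ and optimal weights at least $\epsilon_0$.

## IV. Fading Broadcast Channel

By [3], the region of a broadcast block with power $p$ is the union of the multiple access regions with the same gains and total power $p$. Hence (2) and (3) hold with $\lambda_1=\dots=\lambda_J=\lambda$. We now put $D=\phi+\lambda+V$, and Algorithm 1 keeps a single water level, updated with the total power.

Tying the prices together is a linear restriction in both $\lambda$ and $\log\lambda$. All statements and proofs of Section III therefore remain valid. The shared budget also lets us settle rate guarantees far from the boundary.

***Theorem 4:*** *Theorems 1–3 hold for the broadcast channel. Assume further (A1), or (A2) with $S(\omega)\succeq aI$ for some $a>0$. Let $U(r)=\min_jr_j/b_j$ with $b\ge\mathbf 1$. For every $u>u_{\min}$, Algorithm 1 satisfies*
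$$\lim_{T\to\infty}-\frac1T\log\Pr\{\bar r_j<ub_j\text{ for some }j\}=E(u),$$
*and no scheduler that is universal for $U$ has a larger exponent. Under (A2), this covers every positive vector of guaranteed rates.*

*Proof:* It suffices to verify (R). Uniformly on $M_b$, $\mathbb ED\to\infty$ as $\lambda\to0$ or $\lambda\to\infty$. So there is a minimizer $(\mu^\circ,\lambda^\circ)$, and $u^*>0$.

The gains are almost surely distinct, so $\mathbb ED$ is differentiable. Optimality in $\lambda$ gives $\mathbb Ep^*=1$, and hence $\mu^\circ\cdot\mathbb Er^*=u^*$. Optimality in $\mu$ gives $\mu\cdot\mathbb Er^*\ge u^*$ throughout $M_b$. This says that $\mathbb Er^*\ge u^*b>0$.

A user of weight zero receives no rate, so $\mu^\circ>0$. The equality $\mu^\circ\cdot(\mathbb Er^*-u^*b)=0$ then forces $\mathbb Er^*=u^*b$, which proves (R). ∎

## V. A Many-User Example

Theorem 3a does not extend to rate guarantees. A causal scheduler can be defeated by a deep fade of one user late in the frame, whereas a clairvoyant scheduler serves that user early.

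***Theorem 5:*** *On the broadcast channel, let all $h_j[n]$ be independent unit-mean exponential variables. Let $U(r)=\min_jr_j$ and $u=\rho u^*$, with $\rho\in(0,1)$ fixed. As $J\to\infty$, the best clairvoyant exponent is $(1+o(1))\log J$. The best causal exponent, even with the law known, is $(1-\rho+o(1))\log J$. Algorithm 1 attains the latter.*

*Proof:* Let $F$ be the law of $h$, and put $X_\mu=\max_j\mu_j\log(1+h_j)$. Serving one user at unit power shows that $D\ge X_\mu$. We use the data-processing bound
$$G(A)\log\frac1{F(A)}\le H(G\|F)+\log2.\tag{12}$$

Fix a small $\epsilon>0$ and set $v=(1-\epsilon)(\log\log J)/J$. We claim that, for large $J$,
$$H(G\|F)\le(1-\epsilon)\log J\quad\Longrightarrow\quad\mathbb E_GX_\mu\ge v\ \text{ for all }\mu\in M_{\mathbf 1}.\tag{13}$$
Let $s=\epsilon/4$. The set $B=\{j:\mu_j\ge(1-s)/J\}$ has total weight at least $s$.

- Suppose $|B|\ge J^s$. The event $\max_{j\in B}h_j<(s/2)\log J$ has $F$-probability at most $\exp(-J^{s/2})$. By (12), its $G$-probability is $o(1)$. Hence $\mathbb E_GX_\mu\ge(1-s-o(1))(\log\log J)/J\ge v$.
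- Otherwise, some $\mu_j\ge sJ^{-s}$. By (12), $G\{h_j<J^{-1+2s}\}\le(1-4s+o(1))/(1-2s)\le1-s$. Hence $\mathbb E_GX_\mu\ge s^2J^{-1+s}/2\ge v$.

This proves (13).

The sum-rate of a block is at most $\log(1+\max_jh_j)+p$, and the first term has mean at most $\log(2+\log J)$. Together with (13) for $G=F$, this gives $u^*\sim(\log\log J)/J$.

*Algorithm 1.* For $G\propto e^{-\theta D}F$, we have $L_1=H(G\|F)+\theta\,\mathbb E_GD$. By (13), $E_0(\theta)\ge\min\{(1-\epsilon)\log J,\ \theta v\}$. Therefore $E(u)\ge(1-\epsilon)(1-u/v)\log J$.

*Causal converse.* Fix $\alpha<\rho$ and take $J$ large. By the sum-rate bound, with probability tending to one some user has received at most $T(u-1/J)$ after $\lfloor\alpha T\rfloor$ blocks. If all remaining gains of that user are below $1/J$, it receives less than $T/J$ more, and an outage occurs. Each such gain has probability at least $1/(J+1)$, independently of the past. The exponent is thus at most $(1-\alpha)\log(J+1)$.

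*Clairvoyant schedulers.* An outage is certain if $h_1[n]<u$ for all $n$. This bounds the exponent by $(1+o(1))\log J$.

Conversely, by linear programming duality, time division at unit power with hindsight achieves $\min_\mu T^{-1}\sum_nX_\mu(h[n])$. Round each $\mu_j$ down to a multiple of $\epsilon/J$. This leaves finitely many vectors $\mu'$, each of total weight at least $1-\epsilon$.

For small $\epsilon$ and large $J$, we have $u<(1-\epsilon)v$. The Chernoff exponent of the event $T^{-1}\sum_nX_{\mu'}<u$ equals $H(G\|F)$, where $G$ is the exponential tilt with $\mathbb E_GX_{\mu'}=u$. By (13) and homogeneity, this exceeds $(1-\epsilon)\log J$. Take a union bound over $\mu'$.

Finally, let $\epsilon\downarrow0$ and $\alpha\uparrow\rho$. ∎

## VI. Conclusion

Under the stated fading assumptions, the stochastic dual iteration has the best outage exponent of any universal scheduler for weighted sum-rate and for broadcast rate guarantees. In the Rayleigh cases of Theorem 3, knowledge of the statistics and of the future adds nothing to the exponent. For guarantees to many i.i.d. Rayleigh broadcast users, knowledge of the future helps, while knowledge of the statistics does not help to first order.

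For multiple access guarantees far from the boundary, we have proved only the lower bound $E(u)$. We have not determined subexponential factors.

## Appendix

### A. Proof of Lemma 1

We use the following theorem [15, Theorem 1.2]. Suppose $\psi(\zeta,z)$ is plurisubharmonic (psh) on $\mathbb C^k\times\mathbb C^d$, and $\psi(\zeta,e^{i\alpha}z)=\psi(\zeta,z)$ for all real $\alpha$. Then $-\log\int e^{-\psi(\zeta,z)}dz$ is psh in $\zeta$. All such integrals below are finite.

Put $\lambda_j=e^{\operatorname{Re}\zeta_j}$ and $q_j=\lambda_jp_j$ in (2). Each logarithm becomes
$$\log\Big(1+\sum_{j\le k}q_j\,|g_je^{-\zeta_j/2}|^2\Big),$$
which is psh in $(\zeta,g)$. A continuous supremum of psh functions is psh. Hence $D$ is psh in $(\zeta,g)$.

a) Write $g=Az$ with $z$ standard complex Gaussian. Apply the theorem to $\theta\sum_nD+\|z\|^2$. A psh function that depends only on $\operatorname{Re}\zeta$ is convex.

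b) Let $g=Az+\zeta Bz'$, where $z'$ is an independent standard Gaussian vector and $\zeta\in\mathbb C$. Apply the theorem to
$$k\max(\bar D-u,0)+\|z\|^2+\|z'\|^2.$$
The resulting subharmonic function depends only on $|\zeta|$. Its value at $0$ is therefore at most its value at $1$. Letting $k\to\infty$ gives the claim for the covariances $AA^*$ and $AA^*+BB^*$.

c) The block Toeplitz matrix with symbol $S$ has trace norm at most $T\int\|S(\omega)\|_{\rm tr}\,d\omega/2\pi$. Deleting the entries between different windows does not increase this norm. If $S$ is a trigonometric polynomial, the deleted entries have total magnitude $O(T/m)$. Since such polynomials are dense in $L^1$, the numbers $\kappa_m$ exist.

For $\lambda\ge\epsilon\mathbf 1$, we may restrict (2) to $p_j\le1/\epsilon$. The function $\log(1+x^2)$ is 1-Lipschitz, so $\phi$ is $\epsilon^{-1/2}$-Lipschitz in $g$.

Let $g$ have covariance $\Sigma$. Add an independent Gaussian vector $y$ whose covariance is the positive part of $\Sigma^{(m)}-\Sigma$. With probability at least $1/2$, $\|y\|^2\le2\kappa_mT$. On that event $\bar D$ changes by at most $\sqrt{2\kappa_m/\epsilon}$. The covariance of $g+y$ dominates $\Sigma^{(m)}$, so b) gives (6). The argument is symmetric in the two covariances. ∎

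### B. Proof of Lemma 2

Take $\epsilon=\kappa_m^{1/3}$. Uniformly over constant paths with $\lambda\ge\epsilon\mathbf 1$,
$$-\log\mathbb E_{P_m}e^{-\theta T\bar D}=TL_m+O(1)\qquad(T\to\infty,\ m\text{ and }\theta\text{ fixed}).$$
Then (5) and (7) give $\limsup_T|e_T(\theta)-e_m(\theta)|\le\theta\delta_m$. This proves convergence and the error bound.

The function $E_0$ is concave, with $E_0(0)=0$ and $E_0(\theta)\ge\theta U(0)$. Hence $u_{\min}$ exists, and the convex function $E$ is finite and continuous to its right.

For $\lambda\ge\epsilon\mathbf 1$, apply $e^{-x}\le1-x+x^2/2$ to $x=\theta\sum_n\phi\ge0$. This gives $L_m/\theta\ge\mathbb ED-C_{m,\epsilon}\theta$. By (5) and the error bound, $\liminf_{\theta\to0}E_0(\theta)/\theta\ge u^*$. Thus $E(u)>0$ for $u<u^*$.

Under (A2), all gains in a window are at most $\epsilon$ with positive probability. On that event $\phi=0$ at $\lambda=\epsilon\mathbf 1$. Choosing $\mu$ to minimize $V$ gives $u_{\min}\le U(0)+J\epsilon+\delta_m$, for arbitrary $\epsilon$ and $m$. ∎

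### C. Proof of Lemma 3

Since $p_j\le\nu_j$, induction gives $1\le\nu_j[n]\le1+\sqrt T$. Therefore
$$\sum_np_j[n]=T-(\nu_j[T+1]-1)/\beta\le T.$$

The relative increment $x_n=\beta\lambda_j[n](1-p_j[n])$ of $\nu_j$ lies in $[-\beta,\beta]$. For $T\ge4$ we have $x_n\le\log(1+x_n)+\beta^2$. Summing gives
$$\sum_n\lambda_j[n](1-p_j[n])\le\sqrt T\big(1+\log(1+\sqrt T)\big).\tag{14}$$

If $\max_n\|h[n]\|\le T^q$, all rates are $O(\log T)$. The weight update is projected subgradient descent on the losses $\mu\cdot r[n]+V(\mu)$. By [13], its regret is at most $J/(2\beta)+(\beta/2)\sum_n\|r[n]-x^*(\mu[n])\|^2$. Hence
$$\sum_n\{\mu[n]\cdot r[n]+V(\mu[n])\}\le TU(\bar r)+O(\sqrt T\log^2T).$$
The summand equals $D(\Lambda[n];h[n])-\lambda[n]\cdot(\mathbf 1-p[n])$. By (14), $U(\bar r)\ge\bar D-o(1)$ along the algorithm's own path.

Within a window, $\lambda$ moves by $O(m\beta)$ and $\mu$ by $O(m\beta\log T)$. Replace $\lambda_j$ by its window maximum, rounded up to a multiple of $\epsilon$. For large $T$ this raises $D$ by at most $2J\epsilon$. Next replace $\mu$ by a point of a fixed $1/T$-net of $M$ nearest to its initial value in the window. This changes $D$ by $O(m\beta\log^2T)=o(1)$.

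At most $(CT/\epsilon)^{J\lceil T/m\rceil}=e^{o(T)}$ paths can result. ∎

### D. Proof of Lemma 4

*1) Two window laws.* Fix $m$, and let $F_m$ be the law of a window. Under (A2), we take the law of the coefficients $g$. Consider all tilts
$$G\propto\exp\Big(-\theta\sum_{n\le m}D(\Lambda;h[n])\Big)F_m.$$
Put $k(G)=H(G\|F_m)/m$. Let $u^*(G)$ be the optimal utility for the average one-block marginal of $G$. This marginal has a density and a finite mean, and
$$k(G)+\theta u^*(G)\le L_m(\theta,\Lambda).$$

Let $f(t)$ be the infimum of $\sum_i\alpha_ik(G_i)$ over finite convex combinations with $\sum_i\alpha_iu^*(G_i)<t$. This function is convex and nonincreasing, and $\inf_t\{f(t)+\theta t\}\le e_m(\theta)$ for all $\theta\ge0$. Its closure is therefore at most $E^{(m)}$. By (9),
$$f(u)\le E^{(m)}(u-\delta_m)\le E(u-2\delta_m).\tag{15}$$

Two laws suffice in the definition of $f$, because the choice of the $\alpha_i$ is a linear program with two constraints. Fix $G_1,G_2$ and $\alpha$ with $\alpha u^*(G_1)+(1-\alpha)u^*(G_2)<u$.

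*2) Behavior under $G_1$.* Suppose the windows are i.i.d. with law $G_1$. A uniform random shift makes this process stationary and ergodic, and the zero shift has probability $1/m$. Universality thus gives $U(\bar r)\to u^*(G_1)$ in probability.

Let $\Lambda_1=(\mu,\lambda)$ be the minimizer in (R) for this process. Let $y^*(h)=(r^*,p^*)$ be its almost surely unique greedy allocation. For a feasible pair $y=(r,p)$, define the slack
$$s=\phi(\Lambda_1;h)-\mu\cdot r+\lambda\cdot p\ge0.$$
The scheduler's average slack is at most $\bar D-U(\bar r)$, with $\bar D$ evaluated at $\Lambda_1$. It therefore tends to zero in probability.

Fix $\epsilon>0$. The feasible pairs form a closed convex set on which $s$ vanishes only at $y^*$. So there is $\gamma(h)>0$ with
$$\|y-y^*\|\le\epsilon+s/\gamma(h).$$
We also have $\lambda\cdot p/2\le s+\phi(\mu,\lambda/2;h)$ and $r_j\le\log(1+h_j)+\mathbf 1\cdot p$. These imply
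$$\|y-y^*\|\le C\big(s+1+\log(1+\|h\|)\big).$$
Use the first bound where $\gamma(h)\ge\gamma_0$, and the second elsewhere. Let $T\to\infty$, then $\gamma_0\to0$, then $\epsilon\to0$. We obtain
$$T^{-1}\sum_n\|y[n]-y^*(h[n])\|\to0\quad\text{in probability}.$$
Thus, in the first $\lfloor\alpha T/m\rfloor$ windows, the scheduler spends $\alpha T\mathbf 1+o(T)$ and delivers $\alpha T\,\mathbb Er^*+o(T)$, in probability.

*3) Forcing an outage.* Let $Q$ draw these first windows independently from $G_1$, and the remaining windows independently from $G_2$. By causality, the conclusion of step 2 still holds for the first part.

For any $\Lambda_2=(\mu',\lambda')$, condition (R), the remaining budget and the law of large numbers give
$$U(\bar r)\le\mu'\cdot\bar r\le\alpha u^*(G_1)+(1-\alpha)\mathbb E_{G_2}D(\Lambda_2;h)+o(1)$$
in $Q$-probability, where the expectation uses the average marginal. Choosing $\Lambda_2$ nearly optimal for $G_2$ shows that $Q\{U(\bar r)<u\}\to1$.

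*4) The cost of $Q$.* Extending the last window if necessary, we may take $m\mid T$ in this step. Then
$$H(Q\|P_m)=T\{\alpha k(G_1)+(1-\alpha)k(G_2)\}+O(1).$$
Under (A1), this equals $H(Q\|P)$.

Under (A2), let $\Gamma$ be the covariance of a window, and let $C_G$ be the covariance of a tilt $G$. By Lemma 1b, the normalizing constant of the tilt is nonincreasing along $\Gamma+tA$ for every $A\succeq0$. Differentiating at $t=0$ gives
$$\operatorname{tr}\big[A\Gamma^{-1}(C_G-\Gamma)\Gamma^{-1}\big]\le0.$$
Hence $C_G\preceq\Gamma$. The tilts have zero mean, so $Q$ has a block diagonal covariance $C_Q\preceq\Sigma^{(m)}$. Now
$$H(Q\|P)-H(Q\|P_m)=\log\frac{\det\Sigma}{\det\Sigma^{(m)}}+\operatorname{tr}\big[(\Sigma^{-1}-(\Sigma^{(m)})^{-1})C_Q\big].$$
The first term is nonpositive by Fischer's inequality. The diagonal blocks of $\Sigma^{-1}$ dominate $\Gamma^{-1}$, by the Schur complement formula. We may therefore replace $C_Q$ by $\Sigma^{(m)}$, which bounds the second term by
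$$\operatorname{tr}[\Sigma^{-1}(\Sigma^{(m)}-\Sigma)]\le\kappa_mT/a.$$

Apply (12) to $Q$, $P$ and the outage event, and optimize over $G_1,G_2,\alpha$. By (15), the exponent is at most $E(u-2\delta_m)+O(\kappa_m)$. Let $m\to\infty$. ∎

### E. Proof of Lemma 5

Take a small $\gamma>0$ with $u':=u-4\gamma>u_0$, and a large $m$ with $\delta_m<\gamma$. The concave function $e_m(\theta)-\theta u'$ vanishes at $0$ and is negative at $\theta_c$. Its maximum $E^{(m)}(u')$ is therefore attained at some $\theta'<\theta_c$.

By Sion's minimax theorem [18], supremum and infimum commute for a continuous concave–convex function when one of the two convex domains is compact. Hence, for each $\tau>0$, some $\Lambda\in N$ satisfies
$$L_m(\theta,\Lambda)-\theta u'\le E^{(m)}(u')+\tau\qquad(0\le\theta\le\theta_c).$$
The left side is at least $E^{(m)}(u')$ at $\theta'$. By concavity, its slope beyond $\theta_c$ is at most $\tau/(\theta_c-\theta')$. For small $\tau$ this is below $\gamma$, and so
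$$I:=\sup_{\theta\ge0}\{L_m(\theta,\Lambda)-\theta(u'+\gamma)\}\le E^{(m)}(u')+\tau.$$

Cramér's lower bound [19, Theorem 2.2.3], applied to the i.i.d. window sums, gives
$$P_m\{\bar D\le u'+2\gamma\}\ge e^{-T(I+o(1))}.$$
Raise the prices to at least $\kappa_m^{1/3}$, and use (5) and (6). For the resulting constant path,
$$P\{\bar D\le u'+2\gamma+\delta_m\}\ge e^{-T(I+o(1))}.$$
By (4), this event forces an outage. By (9), every exponent is thus at most $E(u-5\gamma)+\tau$. The first hypothesis implies $u_0\ge u_{\min}$, so $E$ is continuous at $u$. Let $\tau,\gamma\to0$. ∎

### F. Proof of Lemma 6

Let $\Lambda^\circ$ be the minimizer. Comparison with $\lambda=\mathbf 1$ bounds $\mathbb E\phi(\Lambda^\circ;h)+\lambda^\circ\cdot\mathbf 1$, independently of $V$. Also $\phi(\Lambda^\circ;h)\ge\epsilon_0\log(1+h_j/\lambda_j^\circ)-1$. Hence every $\lambda^\circ_j$ lies in a fixed interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$.

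Put $\varrho=\min(\epsilon_0,\lambda_-)/2$. Let $N$ be the set of multipliers with $\mu\ge(\epsilon_0-\varrho)\mathbf 1$ and all prices in $[\lambda_--\varrho,\lambda_++\varrho]$.

*1) Curvature.* For $\Lambda\pm d\in N$, define
$$\chi(h)=\tfrac12\{\phi(\Lambda+d;h)+\phi(\Lambda-d;h)\}-\phi(\Lambda;h)\ge0.$$
We claim that, for a fixed compact $K\subset(0,\infty)^J$ and all small $d$,
$$\int_K\chi(h)\,dh\ge c\|d\|^2.\tag{16}$$

Write the components of $d$ as $\xi_j\mu_j$ and $\zeta_j\lambda_j$. Fix $z\in[0,1]$ in (3), and change variables to $y_j=\mu_j/(1+z)-\lambda_j/h_j$. With $\sigma=\epsilon_0/16$, the cube $y\in[-\sigma,3\sigma]^J$ corresponds to gains in a fixed compact set $K$. The Jacobian is bounded above and below there.

At $\Lambda\pm d$, the $j$th term in (3) is $y_j\pm t_j$, where
$$t_j=\zeta_jy_j+v_j,\qquad v_j=(\xi_j-\zeta_j)\mu_j/(1+z).$$
Put $y_0=t_0=v_0=\zeta_0=0$. If $y_j$ is the largest term, $k\ne j$ and $|\zeta_j|\le1$, the integrand of $\chi$ is at least
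$$\tfrac12\{|t_j-t_k|-(y_j-y_k)\}\ge\tfrac12|A|-(y_j-y_k),$$
where $A=(\zeta_j-\zeta_k)y_k+v_j-v_k$.

Restrict the other coordinates to $[-\sigma,0]$. If $k\ne0$, restrict $y_k$ to $[\sigma,2\sigma]$. Integration over $y_j\in[y_k,y_k+|A|/2]$ then gives $A^2/8$.

For $k=0$, this bounds the left side of (16) below by $c(\xi_j-\zeta_j)^2$. For $k\ne0$, integration over $y_k$ gives the bound $c(\zeta_j-\zeta_k)^2$. Since $\sum_jb_j\mu_j\xi_j=0$, these differences control $\|d\|$. This proves (16).

The density of $h$ is bounded below on $K$, so $\mathbb ED$ is strongly convex on $N$. It is convex everywhere. Hence there is $\gamma_0>0$, independent of $V$, with
$$\mathbb ED(\Lambda;h)\ge u^*+\gamma_0\quad\text{when}\quad\|\Lambda-\Lambda^\circ\|\ge\varrho.\tag{17}$$
Fix $\epsilon=\min\{\varrho,\gamma_0/(2J)\}$.

*2) Tilted laws.* Let $\psi$ be a convex combination of functions $\phi(\Lambda;\cdot)$ with $\lambda\ge\epsilon\mathbf 1$. As a function of $g$, it is even and $\epsilon^{-1/2}$-Lipschitz. Let $Q\propto e^{-\theta\sum_n\psi(g[n])}F_m$, where $F_m$ is the law of a window. For small $\theta$, uniformly in $m$, we claim:

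(i) $\operatorname{Var}_Q\sum_nf(g[n])\le Cm$ for every measurable $f$ with $|f(g)|\le1+\|g\|$;

(ii) each $h[n]$ has $Q$-density at least $c$ on $K$;

(iii) $\operatorname{Var}_Q\sum_n\phi(\Lambda;h[n])\ge cm$ for $\Lambda\in N$.

We use a decomposition similar to that of [20]. Write $g=x+w$, where $w$ is white with covariance $aI$ and independent of $x$. Under $Q$, the $w[n]$ are independent given $x$. Their densities relative to the original Gaussian law lie between
$$(1-C\theta)e^{-C\theta\|w\|}\quad\text{and}\quad(1+C\theta)e^{C\theta\|w\|}.$$
In real coordinates, their conditional covariance is therefore $(a/2)I+O(\theta)$.

The law of $x$ is its Gaussian law tilted by $\exp(-\sum_n\tilde\psi(x[n]))$, where $\tilde\psi(x)=-\log\mathbb E_we^{-\theta\psi(x+w)}$. Direct differentiation gives
$$\nabla^2\tilde\psi=(2/a)I-(2/a)^2\operatorname{Cov}(w\mid x)=O(\theta).$$

Write $x=Bz$ with $z$ standard and $\|B\|^2\le a'$. For small $\theta$, the negative log-density of $z$ under $Q$ has Hessian at least $I$. The Brascamp–Lieb inequality [21] then gives, for smooth $\Phi$,
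$$\operatorname{Var}_Q\Phi(x)\le a'\,\mathbb E_Q\|\nabla\Phi\|^2.\tag{18}$$
Since $x$ is centered, (18) also gives $\mathbb E_Q\|x[n]\|^2\le C$.

The conditional variance of $f(g[n])$ is at most $C(1+\|x[n]\|^2)$. Its conditional mean depends only on $x[n]$ and has gradient $(2/a)\operatorname{Cov}(f,w\mid x)$, of norm at most $C(1+\|x[n]\|)$. The law of total variance and (18) prove (i).

With probability at least $1/2$, $\|x[n]\|\le C$. On that event the conditional density of $g[n]$ is bounded below on any fixed ball. This proves (ii). It also bounds the conditional variance of the nonconstant function $\phi(\Lambda;\cdot)$ from below, uniformly on the compact set $N$. Conditional independence then gives (iii).

*3) Convexity.* Write $\phi(\Lambda\pm d;\cdot)=\bar\phi\pm\Delta$. On $N$ we have $|\Delta|\le C\|d\|(1+\|g\|)$. For $|s|\le1$, put
$$\Psi(s)=-\log\mathbb E\exp\Big(-\theta\sum_n(\bar\phi+s\Delta)\Big).$$
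By (i), $\Psi''\ge-C\theta^2m\|d\|^2$. Since $\phi(\Lambda;\cdot)=\bar\phi-\chi$, Jensen's inequality, (ii) and (16) give
$$\Psi(0)\ge-\log\mathbb Ee^{-\theta\sum_n\phi(\Lambda;h[n])}+c\theta m\|d\|^2.$$
For small $\theta$, the gain of order $\theta$ exceeds the loss of order $\theta^2$. The remaining part $\theta(\lambda\cdot\mathbf 1+V)$ of $L_m$ is convex. Hence $L_m(\theta,\cdot)$ is continuous and locally midpoint convex on $N$, and therefore convex.

*4) Location of the infimum.* The second derivative of $mL_m$ in $\theta$ is $-\operatorname{Var}_Q\sum_n\phi$. By (i) and (iii), for small $\theta>0$,
$$L_m/\theta\ge\mathbb ED-C\theta\quad(\lambda\ge\epsilon\mathbf 1),\qquad L_m(\theta,\Lambda^\circ)/\theta\le u^*-c\theta.$$

If $\Lambda\notin N$, raising its prices to at least $\epsilon$ leaves it at distance at least $\varrho$ from $\Lambda^\circ$. By (5) and (17),
$$L_m(\theta,\Lambda)/\theta\ge u^*+\gamma_0/2-C\theta>u^*$$
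for small $\theta$. The infimum is therefore attained in $N$. Choose $\theta_c$ small enough for all the steps above, and set $\delta=c\theta_c$. ∎
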